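# Holding Out Documents Mistunes the Penalty in Graph Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-aligned pLSI smooths word frequencies with a total variation penalty, chosen by holding out documents and interpolating them from their neighbors. We ask whether this choice is good for the documents that are kept. It can be very bad, even on well-connected graphs of bounded degree. On two linked expanders, the held-out predictions attain the best rate available to the denoiser. The refitted error, however, is essentially at least the geometric mean of that rate and the error of the raw data, and this exponent is sharp. The estimated topic mixtures are inconsistent, although another penalty recovers them exactly. With symmetric noise, the refitted error can be of the same order as with no smoothing. For long documents we prove the opposite failure on general graphs: the selected penalty stays bounded away from zero as the noise vanishes.

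## 1 Introduction

Suppose that each of $n$ documents consists of $N$ words drawn independently from a vocabulary of size $p$. In a topic model with $K$ topics, the matrix of word frequencies is

$$X=M+Z,\qquad M=WA,\qquad NX_i\sim\mathrm{Multinomial}(N,M_i).$$

The rows of $A\in\mathbb R^{K\times p}$ are the topics, and the rows of $W\in\mathbb R^{n\times K}$ are the mixtures. Jung and Donnat (2024) assume that $W$ changes across only $s$ edges of a known document graph. Their method, GpLSI, denoises the data by total variation and then searches for the vertices of a simplex.

GpLSI selects its penalty by a graph form of cross-validation. It builds folds from a spanning tree, replaces each held-out document by an average of its neighbors, and compares the denoised values with the hidden data. The winning penalty is then used on the full corpus. *Does a penalty that predicts hidden documents well also denoise the observed ones well?*

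We show that it need not. A document with unusually large noise can stay detached from its neighbors in the total variation fit. However far away it is, it pulls on each neighbor with a bounded force. Its held-out neighbors therefore remain fused with the rest of their community, and cross-validation barely notices it.

**Prior works.** The error bounds of Hütter and Rigollet (2016) and of Jung and Donnat use a penalty set from the noise level. The cross-validation rule, which the latter authors trace to a rule of Tibshirani and Taylor (2012) for the path, comes without analysis. For the lasso with random design, ordinary cross-validation is nearly rate-optimal (Chetverikov, Liao and Chernozhukov, 2021). For denoising, Chaudhuri and Chatterjee (2022) prove an oracle inequality for a modified scheme, which ends by selecting the full-data fit nearest to the held-out predictions. They leave the ordinary scheme open.

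The closest negative result we know is that of Pein and Shah (2021): large jumps can mislead cross-validation in change-point regression. Leiner and Ramdas (2024) observe a related effect numerically on grids. Our Theorem 4 is of this kind. Theorems 1–3 have a different cause, and to our knowledge give the first polynomial loss of rate for cross-validated total variation denoising. The idea that spikes at training points can be harmless for prediction is familiar from interpolation (Belkin, Rakhlin and Tsybakov, 2019).

### Contributions

a. For two topics on linked expanders, we show that the best penalty has squared error of order $s^2/n$, while cross-validation has error at least $sn^{-\varepsilon}$. A matching upper bound holds for generic topics on two words. A symmetric topic can raise the error to order $n$ (Section 3.1).

b. We show that cross-validated GpLSI is inconsistent for $W$ in this model, and that enlarging the selected penalty restores exact recovery (Section 3.2).

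c. We give a condition, valid on any connected graph of bounded degree, under which cross-validation oversmooths long documents. On the square grid it can be worse than ignoring the graph by an unbounded factor (Section 3.3).

### Notations

We write $Y_i$ for a row of $Y$, $\|\cdot\|$ for the Euclidean norm, and $\|Y\|_{21}=\sum_i\|Y_i\|$. The graph is connected and has incidence matrix $\Gamma$. Its inverse scaling factor $\varrho$ is the largest column norm of $\Gamma^\dagger$. We put

$$\nu=\sqrt{\log n/N},\qquad \mathrm{err}(\widehat W)=\min_P\|\widehat W-WP\|_F^2,$$

with the minimum over permutation matrices. "With high probability" (whp) means with probability tending to one as $n\to\infty$. The vocabulary size $p$ and the number of folds $b$ are fixed. Unless stated otherwise, constants $c,C>0$ may depend on all fixed parameters.

## 2 Cross-Validated GpLSI

### 2.1 Assumptions

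Theorems 1–3 concern a setting favorable to graph smoothing, in which every document is an anchor.

**Assumption 1 (Two communities).** We have $K=2$ and $A_1\ne A_2$. The documents form two sets $B_1,B_2$ of size $m=n/2$, with $M_i=A_k$ on $B_k$. Each $B_k$ induces a $D$-regular graph in which every $S\subset B_k$ has edge boundary

$$|\partial S|\ge hD\,|S|(m-|S|)/m,$$

for a fixed $h\in(0,1]$. The two sets are joined by a matching of $s=\lceil n^\beta\rceil$ edges, for a fixed $\beta\in(1/2,1)$.

**Assumption 2 (Folds).** The $b$ folds partition the documents and do not depend on $X$. Every document has at least a third of its neighbors outside its own fold.

**Remark 1.** Take two bipartite $D$-regular graphs whose second adjacency eigenvalue is at most $D/2$, and join them so that the result is bipartite. Then $h=1/2$ is allowed. Jung and Donnat define folds by depth modulo $b$ in a spanning tree. For even $b$ these folds contain no edge, so Assumption 2 holds for every tree and every root.

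### 2.2 Estimation procedure: GpLSI

Define the denoiser

$$T_\rho(Y)=\arg\min_U\ \tfrac12\|U-Y\|_F^2+\rho\|\Gamma U\|_{21}.$$

GpLSI starts from the matrix $V$ of the $K$ leading eigenvectors of $X^\top X-N^{-1}\mathrm{diag}(X^\top\mathbf 1)$. It then repeats two steps.

**Step 1.** Choose $\rho$, and let $\widehat U$ contain the left singular vectors of $T_\rho(XV)$.

**Step 2.** Replace $V$ by the left singular vectors of $X^\top\widehat U$.

Finally, the successive projection algorithm (SPA) selects a row of $\widehat U$ of largest norm, projects it out, and repeats until it has a set $J$ of $K$ rows. As in Klopp et al. (2021), the output is $\widehat W=\widehat U\widehat U_J^{-1}$.

The one-step variant of Jung and Donnat denoises $X$ itself, which corresponds to $V=I_p$. When $p=K$, the matrix $V$ is orthogonal and has no effect.

### 2.3 Estimation procedure: choice of the penalty

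For a fold $I$, let $P_I$ replace each row in $I$ by the average of its neighbors outside $I$. Put $U^I=T_\rho(P_IXV)$, and let $\hat\rho$ be any minimizer over $[0,\infty)$ of

$$\mathrm{CV}(\rho)=\sum_I\sum_{j\in I}\|X_jV-U^I_j\|^2 .$$

This is the score of Jung and Donnat up to a term free of $\rho$. We use the squared loss of their Algorithm 1 and the average described in their text. Their pseudocode divides by the full degree, which is the same when no fold contains an edge.

We compare the *held-out error* and the *refitted error*:

$$L(\rho)=\sum_I\sum_{j\in I}\|U^I_j-M_jV\|^2,\qquad R(\rho)=\|T_\rho(XV)-MV\|_F^2 .$$

## 3 Theoretical results

### 3.1 Denoising error

A standard hold-out argument shows that cross-validation succeeds for $L$.

**Proposition 1.** On any connected graph, whp and simultaneously for all $V$ with orthonormal columns,

$$\sqrt{L(\hat\rho)}\le\min_\rho\sqrt{L(\rho)}+C\nu+2n^{-1/2}.$$

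Our main result shows that this guarantee does not pass to $R$.

**Theorem 1.** Let Assumptions 1 and 2 hold. Fix $A$ with positive entries, $a\ge(30/\min_{k,j}A_{kj})^2$ and $\varepsilon>0$, and let $N=\lceil a\log n\rceil$. There is a $D_0$ such that, for every fixed $D\ge D_0$, whp

$$c\,n^{2\beta-1}\le\min_\rho R(\rho)\le Cn^{2\beta-1},\qquad L(\hat\rho)\le Cn^{2\beta-1},\qquad R(\hat\rho)\ge n^{\beta-\varepsilon}.$$

These bounds hold for $V=I_p$ and at every iteration of GpLSI. If $p=2$ and no entry of $A$ equals $1/2$, then also $R(\hat\rho)\le n^{\beta+\varepsilon}$ whp.

This model satisfies Assumptions 1–5 of Jung and Donnat. The raw data have error $n^{1-o(1)}$, so $n^\beta$ is essentially the geometric mean of the unsmoothed and optimally smoothed errors.

**Remark 2.** The exponent has a simple explanation. A set of $t$ detached documents contributes about $t$ to $R$. It moves the common value of the other documents by at most about $t/n$, and so contributes at most about $t^2/n$ to $L$. Cross-validation weighs this against the shrinkage bias $s^2/n$, and tolerates $t\approx s$.

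**Remark 3.** Chaudhuri and Chatterjee (2022, Theorem 2.1) bound the error of their modified scheme by the best refitted error, the best held-out errors and a logarithmic term. Theorem 1 shows that the corresponding inequality for ordinary cross-validation fails by a polynomial factor.

If the noise is symmetric, the pulls of the detached documents cancel and the failure is worse.

**Theorem 2.** Let Assumptions 1 and 2 hold with $A_1=(\frac12,\frac12)$ and $A_2=(0,1)$. Put $\ell=\log N+(\log n)/D$. There is a constant $C_0$, depending only on $h$, with the following property. If $C_0\le D\le n^{o(1)}$, $N\ge2$ and $C_0\ell\le N\le D\log n$, then whp

$$R(\hat\rho)\ge N^{-C_0}n^{1-C_0/D},\qquad \min_\rho R(\rho)+L(\hat\rho)\le Cn^{2\beta-1}.$$

In particular, if $D\ge\log n$ and $N$ is a large constant, then $R(\hat\rho)\ge cn$.

### 3.2 Estimation of $W$

SPA looks for extreme rows, so detached documents are especially harmful to it.

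**Theorem 3.** The following statements hold whp, after any positive number of iterations.

1. In the setting of Theorem 1, cross-validated GpLSI has $\mathrm{err}(\widehat W)\ge cn$.
2. In the setting of Theorem 2, it has $\mathrm{err}(\widehat W)\ge cn/N$.
3. In both settings, GpLSI with the penalty $\rho_1=32/(hD)$ has $\mathrm{err}(\widehat W)=0$. In the setting of Theorem 1, so does GpLSI with the penalty $\hat\rho\log n$.

### 3.3 Long documents and special graph structures

We now drop Assumptions 1 and 2. Let $K$ be arbitrary, let $V=I_p$, and let $s\ge1$ be the number of edges across which $M$ changes. We require only that each document has a neighbor outside its fold.

For $j\in I$, let $x_j=(P_IM)_j-M_j$ be the interpolation error. Call a neighbor $i$ of $j$ *supporting* if $i\notin I$ and $M_i=M_j$. Let $\gamma_j$ be the number of supporting neighbors minus the number of other neighbors.

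**Theorem 4.** Suppose that all degrees are at most $D$ and that $\sum_j\gamma_j\|x_j\|\ge\delta s$ for some $\delta>0$. There are constants $c,C$, depending only on $D,\delta,b,p$, such that $\hat\rho\ge c$ whp whenever $N\ge C(1+\varrho^2)\log n$.

**Paths.** On a path, $x_j\ne0$ forces $\gamma_j\le0$. The condition therefore never holds on the graph from which the rule was adapted.

**Grid graphs.** On a grid the condition holds for a single straight boundary.

**Corollary 1.** Take the square grid, spanning-tree folds with $b$ even, and $A=I_2$. Give the left half the mixture $(\frac13,\frac23)$ and the right half $(\frac23,\frac13)$, except for one anchor document per topic. For any $N\ge C\log^2n$, cross-validated GpLSI has $\mathrm{err}(\widehat W)\ge cn$ whp. With $\rho=0$, the expected error is at most $n/N$.

**Remark 4.** One can hold out words instead, as in graph fission (Leiner and Ramdas, 2024). Split each document into halves $X'$ and $X''$, and minimize $\|X''-T_\rho(X')\|_F$. The proof of Proposition 1 then gives its oracle inequality for $\|T_\rho(X')-M\|_F$. This controls the denoising error, but gives no guarantee for SPA.

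## 4 Conclusion

Holding out documents selects a nearly optimal penalty for predicting them. On linked expanders, that penalty leaves polynomially many observed documents unsmoothed, which is enough to defeat vertex hunting. With long documents, the rule can instead choose the penalty needed to repair its own interpolation errors.

These results are asymptotic, and we have not optimized the degree threshold $D_0$. Theorems 1–3 use expansion, and we do not know whether undersmoothing also occurs on planar lattices.

# Appendix

Throughout, $\tau=\rho D$, and likewise $\hat\tau=\hat\rho D$ and $\tau_0=\rho_0D$. The fit $u=T_\rho(y)$ is characterized by

$$u_i-y_i+\rho\sum_{j\sim i}z_{ij}=0,\quad z_{ij}=-z_{ji},\quad\|z_{ij}\|\le1,\quad\langle z_{ij},u_i-u_j\rangle=\|u_i-u_j\|.\tag{1}$$

In particular, $\|u_i-y_i\|\le\rho\deg(i)$. Standard facts are collected in Lemmas 3 and 4 of Section E.

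When $p=2$, all rows lie on a segment, and we identify them with real numbers by arc length. SPA then selects the two extreme rows. Up to labeling,

$$\widehat W_{i1}=\frac{u_i-\min u}{\max u-\min u}.\tag{2}$$

## A Analysis of the cross-validation score

### Proof of Proposition 1

Expanding the square gives

$$\mathrm{CV}(\rho)-\|ZV\|_F^2-L(\rho)=-2\sum_I\sum_{j\in I}\langle Z_j,(U^I_j-M_jV)V^\top\rangle .$$

For fixed $(\rho,V)$, the fit $U^I$ is independent of the rows in $I$. By Lemma 4, the right side is at most $C\nu\sqrt{L(\rho)}$ in absolute value, except with probability $n^{-C'}$. Here $C'$ is as large as we wish.

By Lemma 3, a net of polynomial size extends this bound to all $(\rho,V)$, with an additional error $1/n$. Thus $x=\sqrt{L(\hat\rho)}$ and $y=\sqrt{L(\rho)}$ satisfy $x^2-y^2\le C\nu(x+y)+2/n$, which implies the claim. ∎

### The fit on a community

Assume Assumptions 1 and 2 until the end of Section C. Call $V$ *admissible* if it has orthonormal columns and $\|xV\|\ge\|x\|/2$ on the row space of $A$. Put

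$$\mu_k=A_kV,\qquad\rho_2=\sqrt{n/s},\qquad\psi_\tau(x)=(1-\tau/\|x\|)_+\,x .$$

The next lemma is a fusion criterion of the type used in convex clustering (Sun, Toh and Yuan, 2021), but it allows exceptional nodes.

**Lemma 1.** Let $1/D\le\eta\le h/16$ and $\rho>0$. Let $E\subset B_k$ and $H=B_k\setminus E$. Suppose that every node of $B_k$ has at most $\eta D$ neighbors in $E$, and that $\|y_i-\mu_k\|\le\eta\tau$ on $H$. Then $u=T_\rho(y)$ takes a single value $\bar u_k$ on $H$. Moreover, for $i\in E$,

$$u_i-\bar u_k=\psi_\tau(y_i-\bar u_k-r_i)\quad\text{for some }\|r_i\|\le3\eta\tau.\tag{3}$$

*Proof.* A set $S\subset H$ with $|S|\le|H|/2$ sends at least $(h/2-\eta)D|S|$ edges to $H\setminus S$. Hence every cut of $H$ has at least $(h/2-\eta)D|S||H\setminus S|/|H|$ edges.

Integrate this inequality over the level sets of a one-dimensional projection of $u$, and average over directions. If $\bar u_k$ is the mean of $u$ on $H$, we obtain

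$$\sum_{\text{edges }ij\subset H}\|u_i-u_j\|\ge\frac{(h/2-\eta)D}{|H|}\sum_{\{i,j\}\subset H}\|u_i-u_j\|\ge\tfrac72\eta D\sum_{i\in H}\|u_i-\bar u_k\|.$$

Now take the inner product of (1) with $u_i-\bar u_k$ and sum over $H$. Each node has at most $2\eta D$ neighbors outside $H$, so

$$\rho\sum_{\text{edges }ij\subset H}\|u_i-u_j\|\le3\eta\tau\sum_{i\in H}\|u_i-\bar u_k\|.$$

The two bounds force $u_i=\bar u_k$ on $H$.

Suppose that $i\in E$ and $u_i\ne\bar u_k$. Between $(1-\eta)D$ and $D$ of its neighbors lie in $H$, and for them $z_{ij}$ is the unit vector along $u_i-\bar u_k$. There are at most $2\eta D$ other neighbors, so (1) gives (3). If $u_i=\bar u_k$, then $\|y_i-\bar u_k\|\le(1+\eta)\tau$, and (3) holds again. ∎

Call $i\in B_k$ *detached* if $u_i\ne\bar u_k$. We apply the lemma to $y=P_IXV$, where $I$ is a fold or is empty. By Assumption 2 and Lemma 4, whp

$$\|y_j-\mu_k\|\le C\nu/\sqrt D+5/D\qquad(j\in I\cap B_k).\tag{4}$$

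Let $f_k$ be the unit vector from $\mu_k$ toward the other center. The column sums of $P_I$ are at most $5$. Summing (1) over $B_k$ therefore gives, whp,

$$m(\bar u_k-\mu_k)=g_{I,k}f_k-\rho\sum_{\substack{i\in B_k,\ j\notin B_k\\ i\sim j}}z_{ij}-\sum_{i\in B_k}(u_i-\bar u_k)+O(\nu\sqrt n).\tag{5}$$

Here $g_{I,k}\in[0,5s/D]$ comes from interpolation across the matching. It does not depend on $\rho$, and it vanishes if $I=\emptyset$. The constants in (4) and (5) depend only on $p$.

For $\rho\ge\rho_1$, Lemma 1 applies with $\eta=h/16$ and $E=\emptyset$. Thus the fit is constant on each community, and (5) gives

$$R(\rho)\le C\rho^2s^2/n+C\nu^2\qquad(\rho\ge\rho_1).\tag{6}$$

**Lemma 2.** Let $D,N\le n^{o(1)}$, and fix $\eta$ as in Lemma 1. The following holds whp for all admissible $V$ and all $\tau_0\in[N^{-1/2},1]$. Suppose that, for every fold $I$ and every $\rho\in[\rho_0,\rho_2]$:

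- Lemma 1 applies in both communities with $E\cap I=\emptyset$;
- $\|\sum_{B_k}(u_i-\bar u_k)\|\le\eta\rho s$ for $k=1,2$;
- at most $\eta s$ matching edges have a detached endpoint.

Then $L(\rho_0)\le Cs^2/n$ and $\hat\rho\le(1+12\eta)\rho_0$.

*Proof.* Let $d_{I,k}(\rho)=\|\bar u_k-\mu_k\|$. No held-out document is detached, so

$$L(\rho)=\sum_{I,k}|I\cap B_k|\,d_{I,k}(\rho)^2.$$

On $[\rho_0,\rho_2]$, equation (5) gives $d_{I,k}=o(1)$. Hence $z_{ij}=-f_k+o(1)$ on every matching edge with no detached endpoint. Since $\nu\sqrt n=o(\rho_0s)$, substitution in (5) yields

$$|m\,d_{I,k}(\rho)-g_{I,k}-\rho s|\le4\eta\rho s.\tag{7}$$

This proves the bound on $L(\rho_0)$. For $(1+12\eta)\rho_0\le\rho\le\rho_2$, it also gives

$$d_{I,k}(\rho)\ge d_{I,k}(\rho_0)+\eta\rho_0s/m .$$

The same inequality holds for $\rho>\rho_2$. There the fit is constant on each community, and its values are the community means $\bar y_k$, each moved toward the other by $\min(\rho s/m,\|\bar y_1-\bar y_2\|/2)$. Thus $d_{I,k}\ge\rho_2s/(2m)$.

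For all $\rho\ge(1+12\eta)\rho_0$, we conclude that $L(\rho)\ge L(\rho_0)+n(\eta\rho_0s/m)^2$. Hence $\sqrt{L(\rho)}-\sqrt{L(\rho_0)}\ge n^{\beta-1/2-o(1)}$, and Proposition 1 excludes these penalties. ∎

## B Analysis of the refitted error

### Proof of Theorem 1

We choose $\eta$ small and then $D_0$ large. Constants multiplying $\eta$ depend on neither $\eta$ nor $D$. Steps 1–3 are uniform over admissible $V$.

**Step 1: Counting noisy documents.** Define

$$t_0=\max\{\|(x-A_k)V\|:\ k\in\{1,2\},\ a\,\mathrm{KL}(x\|A_k)\le1-\beta\},$$

and let $A_k+v$ attain the maximum. Taking $x$ on the segment between the topics shows that $t_0\ge c_0$, where $c_0>0$ depends only on $A,a,\beta$.

Pinsker's inequality and the choice of $a$ give $|v_j|\le A_{kj}/30$. By Taylor's formula,

$$\lambda^{-2}\,\mathrm{KL}(A_k+\lambda v\|A_k)\ \text{ varies by a factor of at most }1.1\text{ over }0<|\lambda|\le5/4.\tag{8}$$

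In particular, $a\,\mathrm{KL}(A_k\pm\frac54v\|A_k)<0.9$.

A row of $X$ has only $n^{o(1)}$ possible values. By Lemma 4 and Markov's inequality, whp each value $x$ occurs at most $n^{1-a\mathrm{KL}(x\|A_l)+o(1)}$ times in $B_l$. Chebyshev's inequality gives the matching lower bound whenever $a\,\mathrm{KL}(x\|A_l)\le0.95$. Convexity of the divergence now implies

$$\#\{i:\|Z_iV\|>(1+\eta)t_0\}\le n^{1-(1+\eta)(1-\beta)+o(1)}=o(s),\tag{9}$$

$$\#\{i:\|Z_iV\|\ge\lambda t_0-o(1)\}\ge n^{\beta-4(\lambda-1)-o(1)}\qquad(1\le\lambda\le5/4).\tag{10}$$

Moreover, there are documents $i_\pm\in B_k$ with $Z_{i_\pm}=\pm\frac54v+o(1)$.

**Step 2: The selected penalty is too small.** In each community, take

$$E=\{i\notin I:\|Z_i\|>\eta^2c_0\}.$$

A document belongs to $E$ with probability at most $2pn^{-\kappa}$, where $\kappa=a\eta^4c_0^2/p$. Hence $|E|=o(n)$ whp. If $\eta D\kappa>2$, then whp every node has at most $\eta D$ neighbors in $E$. For large $D$, the right side of (4) is below $\eta^2c_0$.

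Lemma 1 therefore applies for all $\tau\ge\eta c_0$, both to the folds and to $I=\emptyset$. If also $\rho\le\rho_2$, then (5) gives $\bar u_k=\mu_k+o(1)$.

Set $\tau_0=(1+5\eta)t_0$. For $\rho_0\le\rho\le\rho_2$, equation (3) shows that only the documents counted in (9) can be detached. Since $D$ is fixed and all fitted rows are bounded, Lemma 2 applies. It gives

$$\hat\tau\le(1+C\eta)t_0,\tag{11}$$

and Proposition 1 gives $L(\hat\rho)\le Cs^2/n$.

For every penalty satisfying the bound (11), equations (1) and (10) give

$$R(\rho)\ge\sum_i\big(\|Z_iV\|-\rho(D+1)\big)_+^2\ge n^{\beta-C'\eta-o(1)}.$$

This proves the lower bound on $R(\hat\rho)$. For $\rho\ge\rho_0$, the computation in Lemma 2 with $I=\emptyset$ gives $R(\rho)\ge cs^2/n$. Together with (6), these bounds determine the order of $\min R$.

**Step 3: Very small penalties are rejected.** Let $x=A_1+\lambda(A_2-A_1)$, where $\lambda>0$ is so small that $aD\,\mathrm{KL}(x\|A_1)\le1-\beta$. Choose $cn$ documents in $B_1$ that avoid the matching and have disjoint neighborhoods.

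Whp, at least $n^{\beta-o(1)}$ of them have all their neighbors within $O(1/N)$ of $x$. Their interpolated rows are at distance at least $\lambda\|A_1-A_2\|/2-o(1)$ from $\mu_1$. Put $\tau_{\min}=\lambda\|A_1-A_2\|/4$. By (1), $L(\rho)\ge n^{\beta-o(1)}$ for all $\tau\le\tau_{\min}$. Hence $\hat\tau>\tau_{\min}$.

**Step 4: All iterates are admissible.** Since $N\to\infty$, whp $\|Z\|_F=o(\sqrt n)$. The matrix used for initialization is then $mA^\top A+o(n)$, so the first $V$ is admissible.

If $V$ is admissible and $\rho\le\rho_2$, Lemma 3 gives

$$\|T_\rho(XV)-MV\|_F\le\|Z\|_F+C\sqrt{\rho s}=o(\sqrt n).\tag{12}$$

Thus $\widehat U=WO/\sqrt m+o(1)$ for an orthogonal $O$, and $X^\top\widehat U/\sqrt m=A^\top O+o(1)$. The next $V$ is therefore admissible. These errors are uniform in $V$ and $\rho$, so (11) and induction cover all iterations.

**Step 5: Sharpness for $p=2$.** We first show that $\hat\tau\ge(1-2\eta)t_0$. Let $B=B_k$ be the community attaining $t_0$, and write $\mu=\mu_k$. Orient the segment so that the positive direction increases the smaller entry of $A_k$.

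Let $J_\pm(t)$ be $a$ times the divergence from $A_k$ of the point at displacement $\pm t$. The second derivative of the binary divergence is $1/(x(1-x))$. Comparing its values on the two sides shows that $J_-(t)>J_+(t)$ on $(0,t_0]$. Consequently $J_+(t_0)=1-\beta$.

Choose a fold with $|I\cap B|\ge m/b$. Counting edges under Assumption 2 gives $|B\setminus I|\ge m/5$. Let $\xi$ equal $P_IZ$ on $B$, except that it is zero at held-out endpoints of the matching. Define

$$Q(\tau)=\sum_T\Big(-\sum_{i\in T}\xi_i-\rho|\partial T|\Big)_+,$$

where $T$ ranges over connected subsets of $B$ of size at most $(1-\frac1{2b})m$. We claim that, for each fixed $\tau\in(0,t_0]$,

$$\mathbb E\,Q(\tau)\le Cn^{1-\min\{J_-(\tau),\,1.4J_+(\tau)\}}.\tag{13}$$

Let $|T|=q$. Then $\sum_T\xi_i=\sum_Bc_iZ_i$, where $c_i\ge0$, $\sum c_i\le q$ and $\max c_i\le w$. We may take $w=1$ if $q=1$, and $w=1+3\min(q,D)/D$ otherwise.

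The log-moment generating function $\Lambda$ of $-Z_i$ is nonnegative and convex, with $\Lambda(0)=0$. Hence $\sum_i\Lambda(c_i\theta)\le(q/w)\Lambda(w\theta)$. Chernoff's bound gives

$$\mathbb P\Big(-\sum_T\xi_i\ge qt\Big)\le n^{-(q/w)J_-(t)}.$$

Apply this with $qt=\rho|\partial T|$, using (8) and $J_-\ge J_+$.

- If $q=1$, the exponent is $J_-(\tau)$.
- If $2\le q\le D/20$, then $|\partial T|\ge0.95qD$ and $w\le1.15$. The exponent is at least $0.7qJ_+(\tau)$.
- If $q>D/20$, then $|\partial T|\ge hqD/(2b)$ and $w\le4$. The exponent is at least $qh^2J_+(\tau)/(18b^2)$, which exceeds $2J_+(\tau)$ when $D\ge720b^2/h^2$.

There are at most $n(eD)^q$ connected sets of size $q$, and each contributes at most $2q$. Summing over $q$ proves (13).

Now restrict $\tau$ to $[\tau_{\min},(1-2\eta)t_0]$. On this interval, the minimum in (13) exceeds $J_+(\tau)$ by a positive constant. At each fixed $\tau$, Lemma 4 gives, whp,

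$$F(\tau):=\sum_{i\in B\setminus I}(Z_i-\tau)_+\ge n^{1-J_+(\tau)-o(1)}\ge s\,n^{2\eta(1-\beta)-o(1)}.$$

Both $F$ and $Q$ decrease in $\tau$, and $J_+$ is continuous. Put $\zeta=n^{\eta(1-\beta)}s/n$. Markov's inequality on a sufficiently fine finite grid shows that, whp and uniformly on the interval,

$$Q(\tau)+m\zeta+s=o(F(\tau)).\tag{14}$$

Absorb the terms of (1) that come from matching edges into the data. The fit on $B$ is then the total variation fit of $\mu+\xi+r$ on $B$ alone, where $\|r\|_1\le Cs$.

Let $S=\{i\in B:u_i<\mu-\zeta\}$, and suppose that $|S|\le(1-\frac1{2b})m$. We sum (1) over this level set, a classical device (Chambolle and Darbon, 2009; see also Chatterjee and Ghoshal, 2026). Splitting $S$ into connected components gives

$$\sum_{i\in S}(\mu-\zeta-u_i)\le Q(\tau)+Cs .$$

Summing (1) over $B$ gives $\sum_B(u_i-\mu+\zeta)\le m\zeta+Cs$. Finally, $u_i\ge\mu+\xi_i+r_i-\tau$. Combining these facts,

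$$F(\tau)-Cs\le\sum_{i\in B}(u_i-\mu+\zeta)_+\le Q(\tau)+m\zeta+Cs,$$

which contradicts (14).

Hence $|S\cap I|\ge m/(2b)$, so $L(\rho)\ge m\zeta^2/(2b)\gg s^2/n$. With Step 3, this proves $\hat\tau\ge(1-2\eta)t_0$.

By (3), every document detached in the full-data fit now has $|Z_i|\ge(1-6\eta)t_0$. By the counts in Step 1 and continuity of the divergence, there are at most $n^{\beta+\varepsilon/2}$ of them when $\eta$ is small. If their number is $t$, then (5) gives

$$R(\hat\rho)\le Ct+C(s+t)^2/n\le n^{\beta+\varepsilon}.\qquad∎$$

### Proof of Theorem 2

Here $V$ is orthogonal and hence admissible. Take $\eta=h/16$ and $\tau_0=C_1\sqrt{\ell/N}$. We choose $C_1$ large in terms of $h$, and then $C_0$ large. In particular, $\max(N^{-1/2},C_1/D)\le\tau_0\le1/10$.

In $B_2$, which has no noise, take $E=\emptyset$. In $B_1$, take $E=\{i\notin I:|Z_i|>\eta\tau_0\}$. With $C_2=\eta^2C_1^2$, a document belongs to $E$ with probability

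$$\pi\le2N^{-C_2}n^{-C_2/D}.$$

A node has more than $\eta D$ neighbors in $E$ with probability at most $(e\pi/\eta)^{\eta D}\le n^{-2}$. The right side of (4) is at most $\eta\tau_0$. Thus Lemma 1 applies for all $\rho\ge\rho_0$. Put $\bar\pi=4N^{-C_2}$. Whp $|E|\le\bar\pi m$, and $E$ contains at most $\bar\pi s\le\eta s$ endpoints of the matching.

It remains to verify the second condition of Lemma 2. Let $d_i$ be the number of neighbors of $i$ in $B_1\setminus E$, and let $\Psi$ be the proximal map of

$$x\mapsto\rho\sum_{\text{edges }ij\subset E}|x_i-x_j|+\rho\sum_{i\in E}d_i|x_i|.$$

By (1), $(u_i-\bar u_1)_{i\in E}=\Psi(Z_E+r)$, where $\|r\|_1\le\bar\pi m|\bar u_1-\mu_1|+\bar\pi\rho s$.

Condition on all the $|Z_i|$. This fixes $E$ and $\Psi$, and leaves independent uniform signs. By Lemma 3, $\Psi$ is odd and nonexpansive in $\ell_1$. McDiarmid's inequality and a net in $\rho$ therefore give, whp,

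$$\Big|\sum_i\Psi(Z_E)_i\Big|\le C\sqrt{n\log n}=o(\rho_0s)\qquad(\rho\le\rho_2).$$

It follows that

$$\Big|\sum_{B_1}(u_i-\bar u_1)\Big|\le\bar\pi m|\bar u_1-\mu_1|+\bar\pi\rho s+o(\rho s).$$

Substitution in (5) gives $m|\bar u_1-\mu_1|\le C(s/D+\rho s)\le C\sqrt N\rho s$, with absolute constants. The sum above is therefore at most $C\bar\pi\sqrt N\rho s+o(\rho s)\le\eta\rho s$.

Lemma 2 and Proposition 1 give $\hat\tau\le2\tau_0$ and the bound on $L(\hat\rho)$. Equation (6) gives the bound on $\min R$.

For $i\in B_1$, some possible value of $Z_i$ lies in $[4\tau_0,6\tau_0]$. The corresponding divergence is at most $72\tau_0^2$, so this value has probability at least $(N+1)^{-2}e^{-72C_1^2\ell}$. For large $C_0$, it occurs whp at least $N^{-C}n^{1-C/D}$ times, with $C$ depending only on $h$. Since $\hat\rho(D+1)\le3\tau_0$, each such document has $u_i\ge\mu_1+\tau_0$ in the full-data fit. It contributes at least $1/N$ to $R(\hat\rho)$. ∎

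## C Analysis of the estimation of $W$

### Proof of Theorem 3

**Part 1.** Let $u$ be the last full-data fit, and put $w=u(AV)^{-1}$. By (12), $\|w-W\|_F=o(\sqrt n)$. Hence

$$\|\widehat U_i\|^2=w_i(w^\top w)^{-1}w_i^\top=(1+o(1))\|w_i\|^2/m .$$

The documents $i_\pm$ from Step 1 satisfy

$$u_{i_\pm}=\mu_k\pm\big(\tfrac54t_0-\hat\tau\big)\,vV/t_0+O(\eta).$$

This follows from (3) if $\hat\tau\ge\eta c_0$, and from (1) otherwise. By (11), the coefficient in parentheses is at least $t_0/8$.

The parallelogram identity shows that one of $w_{i_+},w_{i_-}$ has norm at least $1+c$ when $\eta$ is small. The first row selected by SPA therefore has $\|w_i\|\ge1+c/2$.

The matrix $w_J$ is bounded, and $\widehat Ww_J=w$. For every permutation matrix $P$,

$$\tfrac c2\sqrt m\le\sqrt m\,\|I_2-Pw_J\|_F=\|W-WPw_J\|_F\le o(\sqrt n)+C\|\widehat W-WP\|_F .$$

**Part 2.** We have shown that $\max u\ge\mu_1+\tau_0$, and we may orient the segment so that $\mu_2<\mu_1$. By (1), the mean of $u$ on $B_k$ is $\mu_k+o(\tau_0)$. Since the range of $u$ is at most $\sqrt2$, equation (2) shows that $\widehat W_{i1}$ averages at most $1-\tau_0/2$ on each community. Under either labeling it should equal one on a community. Thus $\mathrm{err}(\widehat W)\ge m\tau_0^2/4\ge cn/N$.

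**Part 3.** For $\rho_1\le\rho\le\rho_2$, the iterates are admissible by Step 4, or because $p=2$. The fit is constant on each community, and its two values $\mu_k+o(1)$ are linearly independent. SPA selects one row from each community, so $\mathrm{err}(\widehat W)=0$. In the setting of Theorem 1, Step 3 and (11) place $\hat\rho\log n$ in $[\rho_1,\rho_2]$ for large $n$. ∎

## D Analysis of long documents

### Proof of Theorem 4

We choose a small constant $\rho_0$. We then take the constant in the condition on $N$ so large that $(1+\varrho)\nu$ is much smaller than $\rho_0^2$. Whp all rows of $Z$ have norm at most $C\nu$. At most $2s$ documents have $x_j\ne0$, so $L_0:=\sum_j\|x_j\|^2\le4s$.

Consider such a document $j\in I$ and the fit $u=U^I$ at penalty $\rho_0$. For a supporting neighbor $i$, equation (1) gives $u_j-u_i=x_j+O(\rho_0)$. Hence $\langle x_j,z_{ji}\rangle\ge\|x_j\|-C\rho_0$. For any other neighbor, $\langle x_j,z_{ji}\rangle\ge-\|x_j\|$.

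Squaring the identity $u_j-M_j=x_j+(P_IZ)_j-\rho_0\sum_iz_{ji}$ now gives

$$\|u_j-M_j\|^2\le\|x_j\|^2-2\rho_0\gamma_j\|x_j\|+C\rho_0^2 .$$

For the remaining documents we use the argument of Hütter and Rigollet (2016). Put $\Theta=P_IM$ and $\Delta=u-\Theta$. The row support $S$ of $\Gamma\Theta$ has size at most $Cs$.

Since $\|P_I\|_{op}\le C$, Lemma 4 shows that whp the rows of $(\Gamma^\dagger)^\top P_IZ$ have norm at most $C\varrho\nu\le\rho_0$. The projection of $P_IZ$ on constant vectors has norm at most $C\nu$. By (1),

$$\|\Delta\|_F^2\le\langle P_IZ,\Delta\rangle+\rho_0\big(\|\Gamma\Theta\|_{21}-\|\Gamma u\|_{21}\big)\le C\nu\|\Delta\|_F+2\rho_0\|(\Gamma\Delta)_S\|_{21}.$$

Thus $\|\Delta\|_F\le C\rho_0\sqrt s$. The documents with $x_j=0$ therefore contribute at most $C\rho_0^2s$ to $L(\rho_0)$. For small $\rho_0$,

$$L(\rho_0)\le L_0-2\rho_0\delta s+C\rho_0^2s\le L_0-\rho_0\delta s .$$

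On the other hand, (1) gives $L(\rho)\ge L_0-C(\nu+\rho)s$. For all $\rho$ below a sufficiently small constant $c$, this is at least $L_0-\rho_0\delta s/2$. Then $\sqrt{L(\rho)}-\sqrt{L(\rho_0)}\ge\rho_0\delta\sqrt s/8$, and Proposition 1 excludes these penalties. ∎

### Proof of Corollary 1

The folds contain no edge. Apart from $O(1)$ exceptions, the documents with $x_j\ne0$ are the $2\sqrt n$ documents along the boundary between the halves. They have $\|x_j\|=\sqrt2/12$ and $\gamma_j=2$. Also $s=\sqrt n+O(1)$, and $\varrho^2\le C\log n$ (Hütter and Rigollet, 2016). Theorem 4 gives $\hat\rho\ge c$.

Let $u$ be the first column of $T_{\hat\rho}(X)$. It is the scalar fit with penalty $\hat\rho/\sqrt2$. Whp all non-anchor observations lie in $[\frac14,\frac34]$.

Put $c'=\min(c/\sqrt2,1/4)$ and $S=\{i:u_i>1-c'\}$. The fit preserves the mean, so $S$ is not the whole grid. If $S$ were nonempty, (1) would give $\sum_S(X_{i1}-u_i)\ge c'$. But only one anchor can contribute positively to this sum, and it contributes less than $c'$. Hence $\max u\le1-c'$. Similarly, $\min u\ge c'$.

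By Lemma 3 and Proposition 1,

$$\sqrt{R(\hat\rho)}\le\sqrt{L(\hat\rho)}+\sum_I\|X-P_IX\|_F\le C(\sqrt s+\nu\sqrt n).$$

The averages of $u$ on the two halves therefore differ by at least $\frac13-C\nu-o(1)$. Formula (2) multiplies this difference by at least $1/(1-2c')$. For small $\nu$, the result exceeds the true difference $\frac13+o(1)$ by a constant. Thus $\mathrm{err}(\widehat W)\ge c''n$.

With $\rho=0$, the anchors are observed without noise and are extreme. Hence $\widehat W=X$ up to labeling, and $\mathbb E\|Z\|_F^2\le n/N$. ∎

## E Auxiliary Lemmas

**Lemma 3.** The denoiser has the following properties.

1. The rows of $T_\rho(Y)$ lie in the convex hull of the rows of $Y$, and $\|T_\rho(Y)-Y\|_F^2\le2\rho\|\Gamma Y\|_{21}$.
2. In Frobenius norm, it is $1$-Lipschitz in $Y$ and $n^{3/2}$-Lipschitz in $\rho$. If the rows of $Y$ have norm at most one, it does not change for $\rho\ge2n$.
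3. The scalar map $\Psi$ of Section B is odd, nonexpansive in $\ell_1$, and $n^{3/2}$-Lipschitz in $\rho$.

*Proof.* Projection on the convex hull does not increase either term of the objective. Comparing with $U=Y$ gives the second assertion of part 1.

For the Lipschitz bounds, subtract two optimality conditions and pair the result with the difference of the fits. Then use monotonicity of the subdifferential and $\|\sum_jz_{ij}\|\le n$. For $\rho\ge2n$, routing the centered rows along a spanning tree verifies (1) for the constant fit.

The map $\Psi$ is odd because its penalty is even. For its $\ell_1$ bound, pair the difference of two optimality conditions with the vector of signs of the difference of the fits. Every penalty term contributes a nonnegative amount. ∎

**Lemma 4.** For every fixed nonzero matrix $\Theta$,

$$\mathbb P\big(|\langle Z,\Theta\rangle|\ge t\|\Theta\|_F\big)\le2e^{-Nt^2}.$$

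Consequently, $\mathbb P(\|\sum_ic_iZ_i\|>t\|c\|)\le2pe^{-Nt^2/p}$ for fixed $c\in\mathbb R^n$. Moreover, every possible value $x$ of $X_i$ satisfies

$$(N+1)^{-p}e^{-N\,\mathrm{KL}(x\|M_i)}\le\mathbb P(X_i=x)\le e^{-N\,\mathrm{KL}(x\|M_i)}.$$

*Proof.* Each word of document $i$ contributes to $\langle Z,\Theta\rangle$ a centered variable with range at most $\sqrt2\|\Theta_i\|/N$. Hoeffding's inequality gives the first bound, and a union bound over coordinates gives the second. The last statement is the method of types (Cover and Thomas, 2006, Theorem 11.1.4). ∎
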